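# One Persistent Conversation Determines Almost Every Influence Matrix on a Strongly Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the counting process model of Xia, Mankad and Michailidis, the hazard of an account is a product of powers of the activity counts of the accounts it follows, and the exponents measure influence. Their consistency theorem needs a growing number of topics. We show that one conversation can suffice. Fix a strongly connected followers network, and let the original posts be made at the start. Call a conversation weakly persistent if, infinitely often, the relative growth rates of all counts are within a bounded factor of one another. For Lebesgue almost every parameter, of any sign and size, the partial likelihood estimator is strongly consistent on this event, even if the conversation oscillates or explodes. If the growth rates are comparable at all times, the error in the exponents after $k$ events is $O(\sqrt{\log\log k/\log k})$. For a class of weakly coupled networks this is optimal up to a factor $\log\log k$. If the growth rates also stay away from equilibrium, the error is polynomially small. When the matrix of absolute exponents has spectral radius below one, the criterion is exact: outside a null set, consistent estimation is possible if and only if all Katz–Bonacich scores are positive. Neither strong connectivity nor the exceptional null set can be dropped.

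## 1. Introduction

Social media platforms record who acted and in what order, and analysts use these records to decide which accounts drive the activity of others. Xia, Mankad and Michailidis (2014) made this a problem of statistical inference. In their model an account retweets or mentions at a Cox hazard rate, whose covariates are the logarithms of the activity counts of the accounts it follows. The coefficients are estimated by partial likelihood and combined into an influence score. They prove consistency as the number of topics grows, with coefficients common to all topics, and they assume the required laws of large numbers and nondegeneracy.

Influence, however, depends on the subject, and the conversation of interest often takes place only once. An election, a crisis or a rumour cannot be replicated. A key question is therefore whether one conversation reveals who influenced whom in it.

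There are good reasons for doubt. In a conversation that keeps everyone involved, the counts grow as powers of one another, so the covariates are collinear up to bounded terms. The information in some directions can be of roughly logarithmic order. With strong interactions the process may cycle, or produce infinitely many events in finite time. For related reinforced processes, a single path is known to be insufficient (Le Goff and Soulier, 2014; Ding and Anantharam, 2025).

In this paper we answer the question for a fixed, strongly connected network whose original posts are made at the start. For almost every parameter, the partial likelihood estimator is consistent on every weakly persistent conversation, apart from a set of probability zero. We assume no stability, ergodicity, sign or information condition. Accounts may also have unknown intrinsic activity levels, which the same conversation separates from influence.

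The proof has three parts. First, the relative growth rates of the counts approximately follow a replicator equation, and an algebraic argument shows that generically *no* nonconstant interior orbit lies in a hyperplane. Away from equilibrium, the motion of the conversation thus resolves the collinearity. Second, near equilibrium the sampling noise of the quietest account spreads through the network and excites every direction. Third, a general theorem on partial likelihood turns any divergence of information, however slow, into consistency at almost every parameter.

Section 2 describes the model, and Section 3 gives the general theorem. Section 4 contains the main results, and Section 5 examines their sharpness. Related work is discussed in Section 6. All proofs are in the Appendix.

## 2. The model and the influence measure

There are $n\ge2$ accounts. Put $L_{ij}=1$ if $j$ follows $i$ and $L_{ij}=0$ otherwise, with $L_{ii}=0$. The network is *strongly connected* if any account can be reached from any other along these links. Let $X_j$ be one plus the number of actions of account $j$ on the topic. As in the simulation algorithm of Xia et al., original posts are made at the start, so they only fix a known initial state in $\{1,2,\dots\}^n$. Afterwards $X_j$ increases by one at rate

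$$\lambda_j(t)=\lambda_0(t)\exp\Big\{b_j+\sum_i W_{ji}\log X_i(t-)\Big\},\tag{1}$$

where $\lambda_0$ is an unknown baseline. Xia et al. take $b=0$ and $W_{ji}=L_{ij}(\alpha_i+\beta_j)$.

We let $\theta=(b,W)$ range over any linear space $\Theta$ such that

- $b_1=0$, and $W_{ji}=0$ whenever $L_{ij}=0$;
- $\Theta$ contains $(0,W^\beta)$ for every $\beta\in\mathbb R^n$, where $W^\beta_{ji}=L_{ij}\beta_j$.

This covers the original model, its version with free intercepts, and the model with a free weight on every link. "Almost every" refers to Lebesgue measure on $\Theta$. We write $\|W\|=\max_{i,j}|W_{ji}|$, and $\rho$ denotes spectral radius. Logarithms of vectors and absolute values of matrices are taken entrywise.

From now on $X(k)$ is the state after $k$ events, and $J_k$ is the account responsible for the $k$-th event. Whatever the baseline, $X(k)$ is a Markov chain with

$$P_\theta(J_{k+1}=j\mid X(k)=x)=\pi_j(x)\propto\exp\{b_j+(W\log x)_j\}.$$

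The log partial likelihood $\ell_k(\theta)=\sum_{i<k}\log\pi_{J_{i+1}}(X(i))$ is the log likelihood of this chain. An *estimator* is a function of $J_1,\dots,J_k$, and all limits are taken as $k\to\infty$.

Put $A=W-I$. The relative growth rates $\lambda_j/X_j$, normalized to sum to one, are

$$p_j(x)\propto\exp\{b_j+(A\log x)_j\}.$$

Borrowing terms from population dynamics, we call the conversation

- *weakly persistent* if $\limsup_k\min_jp_j(X(k))>0$;
- *persistent* if $\liminf_k\min_jp_j(X(k))>0$.

When $A$ is invertible, let $\gamma=(I-W)^{-1}\mathbf 1$ be the vector of Katz–Bonacich scores (Katz, 1953; Bonacich, 1987). If $\min_jp_j(x)\ge\delta$, then $\log x$ is within a bounded distance of the line $\mathbb R\gamma$. Hence, if $\gamma$ has no zero entry,

$$X_j(k)\asymp k^{|\gamma_j|/\max_i|\gamma_i|}\quad\text{along the times } k \text{ with }\min_ip_i(X(k))\ge\delta.\tag{2}$$

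Persistence therefore allows some accounts to be polynomially quieter than others. The deterministic approximation to $p$, made precise in Section A.3, is the replicator equation

$$\dot p_j=p_j\big((Ap)_j-p^\top Ap\big).\tag{3}$$

If $A$ is invertible, (3) has at most one rest point in the open simplex, and that point is proportional to $\gamma$.

### 2.1 The influence measure

For reference activity levels $\bar M_i\ge0$, the influence measure of Xia et al. is

$$\Xi^{(i)}=\log\sum_jL_{ij}(\bar M_i+1)^{W_{ji}}.$$

It depends on $(\alpha,\beta)$ only through $W$, so we state our results for $W$.

## 3. Inference with arbitrary history-dependent covariates

Our first result does not use the form of the covariates. Let $J_1,J_2,\dots$ take values in a finite set, with

$$P_\theta(J_{k+1}=j\mid J_1,\dots,J_k)=\pi_{kj}(\theta)\propto\exp(\theta\cdot z_{kj}),\qquad\theta\in\mathbb R^d,$$

where the $z_{kj}$ are arbitrary functions of $J_1,\dots,J_k$. Let $\tilde\theta_k$ maximize the log likelihood $\ell_k$ over a closed ball $\Theta_0$. Define the cumulative Hellinger distance

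$$H_k(\theta,\theta')=\sum_{i<k}\sum_j\Big(\sqrt{\pi_{ij}(\theta)}-\sqrt{\pi_{ij}(\theta')}\Big)^2 .$$

**Theorem 1.** Let $T_1,T_2,\dots$ be finite stopping times of the data, and let $\check\theta_k$ be any sequence of estimators. For almost every $\theta\in\Theta_0$, the following hold $P_\theta$-almost surely.

(a) Every limit point $\theta'$ of $(\tilde\theta_k)$ satisfies $H_\infty(\theta,\theta')<\infty$.

(b) $\sup_{k\ge T_r}H_{T_r}(\theta,\tilde\theta_k)\le27\log r$ for all large $r$.

(c) If $\check\theta_k\to\theta$, then $\tilde\theta_k\to\theta$.

By (c), partial likelihood is consistent wherever any given method is, outside a null set. The main task is to show that the information does diverge.

## 4. Properties of the estimates

**Theorem 2.** Let the network be strongly connected. For almost every $\theta\in\Theta$, the following hold $P_\theta$-almost surely.

(a) If the conversation is weakly persistent, then $\ell_k$ has a unique maximizer $\hat\theta_k=(\hat b_k,\hat W_k)$ on $\Theta$ for all large $k$, and $\hat\theta_k\to\theta$.

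(b) If the conversation is persistent, then
$$\|\hat W_k-W\|=O\Big(\sqrt{\log\log k/\log k}\Big).$$

(c) If it is persistent and no limit point of $p(X(k))$ is a rest point of (3), then
$$\|\hat W_k-W\|=O\Big(\sqrt{k^{-\eta}\log\log k}\Big),\qquad\eta=\frac{\min_j|\gamma_j|}{\max_j|\gamma_j|}>0.$$

Conversely:

(d) For any sequence of estimators $\check\theta_k$ and almost every $\theta$,
$$P_\theta(\check\theta_k\to\theta\text{ and some account acts only finitely often})=0.$$

The implied constants may be random. Since $|\hat\Xi^{(i)}-\Xi^{(i)}|\le\log(\bar M_i+1)\|\hat W_k-W\|$, conclusions (a)–(c) also hold for the influence measure at any fixed reference levels.

When some accounts fall silent, influence among the others can still be recovered.

**Proposition 1.** Let the network be arbitrary, and let $S$ be a set of at least two accounts that induces a strongly connected subnetwork. Let $\tilde\theta_k$ maximize $\ell_k$ over a closed ball $\Theta_0\subset\Theta$. Consider the event that the accounts outside $S$ act finitely often and $\limsup_k\min_{i,j\in S}p_i(X(k))/p_j(X(k))>0$. For almost every $\theta\in\Theta_0$, almost surely on this event, the $S\times S$ block of $\tilde W_k$ converges to that of $W$.

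For moderate interactions, persistence can be decided from the parameter.

**Theorem 3.**

(a) If $\rho(|W|)<1$ and every $\gamma_j>0$, the conversation is almost surely persistent.

(b) For almost every other $\theta$ with $\rho(|W|)<1$, almost surely some account acts only finitely often.

(c) If $W\ge0$ and $\rho(W)>1$, then under a constant baseline the process (1) almost surely explodes.

Combining Theorems 2 and 3 gives an exact criterion. *On a strongly connected network with $\rho(|W|)<1$, outside a null set, $\theta$ can be estimated consistently from one conversation if and only if all Katz–Bonacich scores are positive.*

If $W\ge0$ and $\rho(W)<1$, then $\gamma\ge\mathbf 1$. The case $\rho(W)=1$ is null. So on a strongly connected network, $\hat\theta_k$ is strongly consistent for almost every parameter with $W\ge 0$ whose process does not explode under a constant baseline.

## 5. Performance evaluation

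We first show that the logarithmic rate belongs to the problem and not to the estimator.

**Theorem 4.** Suppose $\rho(|W|)<1/2$ and every $\gamma_j>0$. Let $q$ minimize $\gamma_j$. Suppose that $q$ follows at least three accounts, and that $\Theta$ allows the weights on these links to be varied freely with everything else fixed. Then there is a nonzero $\Delta\in\Theta$, involving only these weights, with the following property. Whenever $h_k=o((\log k\log\log k)^{-1/2})$, the total variation distance between the laws of $(J_1,\dots,J_k)$ under $\theta$ and under $\theta+h_k\Delta$ tends to zero.

Hence no estimator of $W$ has error $o((\log k\log\log k)^{-1/2})$ uniformly near such a $\theta$. In the original model, the condition on $\Theta$ holds, for instance, for a star with centre $q$ and reciprocated links.

Two examples, both within the original model, complete the picture. They are verified in Section A.6.

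**Example 1 (oscillation).** Let $n\ge5$, and let account $j$ follow only $j-1$ modulo $n$. For a nonempty open set of large positive weights, the event in Theorem 2(c) has positive probability. These conversations explode under a constant baseline and never settle down. For almost every such parameter, they reveal $W$ at a polynomial rate.

**Example 2 (necessity of the restrictions).** Let $n=3$ and $b=0$. Take $W_{13}=W_{23}=w$, $W_{31}=a$ and $W_{32}=a'$, all in $(-\frac12,\frac12)$, with $a+a'<w$ and all other entries zero. The conversation is almost surely persistent. Yet any two such parameters with the same $w$ and the same $a+a'$ give mutually absolutely continuous laws for the infinite conversation. One cannot tell consistently whether account 1 or account 2 has more influence on account 3.

With $w\ne0$ the network is strongly connected, so "almost every" cannot be replaced by "every" in Theorem 2. On the network in which accounts 1 and 2 follow nobody, we have $w=0$ and the failure occurs on an open set of parameters. So strong connectivity cannot be dropped either.

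## 6. Discussion

The closest consistency theorem for one long interaction sequence is that of Perry and Wolfe (2013), which extends Andersen and Gill (1982). It requires the supremum of the covariates to be square integrable, and the information per event to have a positive definite limit. Our covariates are unbounded, and our information can be far from linear in $k$. The adaptive-design theory of Lai and Wei (1982) and Chen, Hu and Ying (1999) requires the smallest design eigenvalue to dominate the logarithm of the largest. Theorem 1 needs no such comparison, at the price of a null set of parameters.

The device of drawing the parameter from a prior goes back to Doob (1949). It was applied to Gaussian least squares by Sternby (1977) and by Rootzén and Sternby (1984). We combine it with a standard inequality for log-concave densities; see Bobkov and Madiman (2011).

Network inference from hazard models has usually relied on many cascades (Gomez Rodriguez et al., 2013; Daneshmand et al., 2014). Aletti, Crimaldi and Ghiglietti (2018) construct tests for the network of additively interacting reinforced processes. For deterministic dynamics, Angulo et al. (2015) show that reconstruction requires persistent excitation, which fails at a steady state, and Qiu et al. (2021) study linear systems observed along one trajectory. Here the excitation is proved, both at and away from the steady state.

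The passage from power-law equations to Lotka–Volterra equations is classical (Brenig, 1988). Urns whose *composition* follows a replicator equation were studied by Benaïm, Schreiber and Tarrès (2004) and by Faure and Schreiber (2014), and Example 1 uses their type of attractor argument. Lemma 1 below is in the spirit of the theorems of Jouanolou (1979) and of Lins Neto and Soares (1996) on invariant curves of generic polynomial vector fields. Those theorems do not cover our fields, which have invariant faces, a prescribed sparsity pattern and possibly only $n$ free parameters.

Our results have limits. The number of accounts is fixed, later exogenous posts are excluded, and we give no limit distribution. Theorem 2 does not decide the case in which every account acts infinitely often but the conversation is not weakly persistent. There, Theorem 1(c) says only that partial likelihood succeeds if any given method does.

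## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, $e_j$ is the $j$-th unit vector, and $\circ$ is the entrywise product.

### A.1 Proof of Theorem 1

Draw $\theta$ uniformly from $\Theta_0$, and let $\mathbb P$ be the joint law of $\theta$ and the data. By Fubini's theorem it suffices to prove the claims $\mathbb P$-almost surely. The posterior $\Pi_k$ has density proportional to $e^{\ell_k}$ on $\Theta_0$. Put $D_k(\theta)=\ell_k(\tilde\theta_k)-\ell_k(\theta)$.

Since $\pi_{ij}((\theta+\theta')/2)$ is proportional to $\sqrt{\pi_{ij}(\theta)\pi_{ij}(\theta')}$,

$$\ell_k\Big(\frac{\theta+\theta'}2\Big)-\frac{\ell_k(\theta)+\ell_k(\theta')}2=\mathcal B_k(\theta,\theta'):=-\sum_{i<k}\log\sum_j\sqrt{\pi_{ij}(\theta)\pi_{ij}(\theta')}\ \ge\ \tfrac12H_k(\theta,\theta').\tag{4}$$

Taking $\theta'=\tilde\theta_k$ gives $H_k(\theta,\tilde\theta_k)\le D_k(\theta)$.

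By concavity, $D_k((\theta+\tilde\theta_k)/2)\le D_k(\theta)/2$. A change of variables yields $\int_{\Theta_0}e^{-D_k/2}\le2^d\int_{\Theta_0}e^{-D_k}$, that is, $\int e^{D_k/2}\,d\Pi_k\le2^d$. Summing over the values of any stopping time $\tau$ of the data, we get

$$\mathbb P(\tau<\infty,\ D_\tau(\theta)>x)\le2^de^{-x/2}.$$

Fix a finite stopping time $T$, and let $\tau$ be the first $k\ge T$ with $H_T(\tilde\theta_k,\tilde\theta_T)>4x$. The function $\sqrt{H_T}$ is a pseudometric, and $H_T\le H_\tau$. So if $\tau<\infty$, then $D_T(\theta)>x$ or $D_\tau(\theta)>x$. If $\tau=\infty$ and $D_T(\theta)\le x$, then $H_T(\theta,\tilde\theta_k)\le9x$ for all $k\ge T$. Therefore

$$\mathbb P\Big(\sup_{k\ge T}H_T(\theta,\tilde\theta_k)>9x\Big)\le2^{d+1}e^{-x/2}.\tag{5}$$

Part (b) follows from the Borel–Cantelli lemma with $x=3\log r$.

For (a), take $T=N$ deterministic. By (5) and Fatou's lemma, $\liminf_N\sup_{k\ge N}H_N(\theta,\tilde\theta_k)<\infty$. For any limit point $\theta'$, this supremum bounds $H_N(\theta,\theta')$, which increases in $N$.

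For (c), martingale convergence shows that $\Pi_k$ converges weakly to the posterior $\Pi_\infty$ given all the data. The limit of $\check\theta_k$ is a function of the data. So, almost surely on $\{\check\theta_k\to\theta\}$, we have $\mu:=\Pi_\infty(\{\theta\})>0$.

Let $V$ be the open $\epsilon$-ball about $\theta$ in $\Theta_0$. For large $k$, $\Pi_k(V)\ge\mu/2$. The likelihood does not decrease along segments towards $\tilde\theta_k$. Hence each set $(1-t)V+t\tilde\theta_k$ with $0\le t\le1/2$ has posterior mass at least $2^{-d-1}\mu$. Take an integer $N>2^{d+1}/\mu$. Two of the sets with $t=i/(2N)$, $1\le i\le N$, must meet, so $|\tilde\theta_k-\theta|\le4N\epsilon$. As $\epsilon$ is arbitrary, (c) follows. ∎

### A.2 Two properties of generic matrices

In this section the network is strongly connected. Let $\mathcal W$ be the linear space of matrices $W$ that occur in $\Theta$.

**Lemma 1.** For almost every $W\in\mathcal W$, no nonconstant solution of (3) in the open simplex stays in a hyperplane $\{y:a\cdot y=0\}$, $a\ne0$, over a time interval.

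*Proof.* Choose a basis of $\mathcal W$ beginning with $W^{e_1},\dots,W^{e_n}$, and call the first $n$ coordinates $\beta_1,\dots,\beta_n$. Let $\mathbb F$ be the countable field generated by the entries of the basis matrices. Almost every $W$ has coordinates that are algebraically independent over $\mathbb F$. Suppose that such a $W$ has a solution $p(s)$ violating the claim.

*Step 0: an invariant cone.* Let $\mathfrak p\subset\mathbb C[y_1,\dots,y_n]$ be the ideal of polynomials vanishing on the surface $\{t\,p(s):t>0\}$, and let $\mathcal V\subset\mathbb C^n$ be its zero set. The ideal is homogeneous, and it is prime because $p$ is analytic. It contains a nonzero linear form and contains no $y_j$. Also $\dim\mathcal V\ge2$. The vector field

$$\dot y=y\circ(\mathbf 1+Ay)\tag{6}$$

is tangent to the surface, so $\mathfrak p$ is stable under the corresponding derivation $\mathcal D$. In particular, $\mathcal V$ is invariant under the local flow of (6).

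These properties of $\mathfrak p$ are preserved when an automorphism of $\mathbb C$ fixing $\mathbb F$ is applied to all coefficients. Such an automorphism can carry our coordinates to any other algebraically independent tuple. We may therefore assume that $W$ is real and positive on every link, with all row sums at most some $\varrho<1$. The linear form may now be complex.

For a nonempty set $S$ of accounts, let $\gamma^S$ equal $(I-W_{SS})^{-1}\mathbf 1$ on $S$ and zero elsewhere. It is positive on $S$ and is a rest point of (6). Note that $\gamma^{\{j\}}=e_j$.

*Step 1: $\mathcal V$ contains $\gamma^S$ for some proper subset $S$.* An algebraic cone of dimension at least two meets each hyperplane through the origin in a nonzero point. Let $S$ be a support of smallest size among the nonzero points of $\mathcal V$. Then $S$ is proper, and the cone $\mathcal V\cap\mathbb C^S$ has dimension one by minimality. This cone is thus a finite union of lines, each invariant under (6). For a nonzero point $y$ on one of them, $(Ay)_i$ is constant over $i\in S$. So $y$ is a multiple of $\gamma^S$.

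*Step 2: if $\gamma^S\in\mathcal V$ and $j\notin S$ follows a member of $S$, then $e_j\in\mathcal V$.*

Let $\mathcal J$ be the Jacobian of (6) at $\gamma^S$. For $l\notin S$, its $l$-th row is $\kappa_le_l^\top$, where $\kappa_l=1+(W\gamma^S)_l$. Its remaining eigenvalues are those of $\operatorname{diag}(\gamma^S_S)A_{SS}$. Let $\mathbb K$ be the algebraic closure of the field generated over $\mathbb F$ by all coordinates other than $\beta_j$. The number $\kappa:=\kappa_j$ differs from $\beta_j\sum_iL_{ij}\gamma^S_i$ by an element of $\mathbb K$, and the sum is positive. So $\kappa\notin\mathbb K$, while the other $n-1$ eigenvalues lie in $\mathbb K$.

Let $\mathcal O$ be the ring of formal power series at $\gamma^S$, with maximal ideal $\mathfrak m$. The eigenvalues of $\mathcal D$ on $\mathcal O/\mathfrak m^N$ are sums of fewer than $N$ eigenvalues of $\mathcal J$. Each can be written uniquely as $r\kappa+\nu$, with $r\ge0$ an integer and $\nu\in\mathbb K$. Group the generalized eigenspaces according to $r$, and let $N\to\infty$. Every $f\in\mathcal O$ then has a unique expansion

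$$f=\sum_{r\ge0}f_r,\qquad f_r\in\mathcal O_r\subset\mathfrak m^r,$$

and $\mathcal O_r\mathcal O_{r'}\subset\mathcal O_{r+r'}$ by the Leibniz rule. Modulo $\mathfrak m^N$, the projection $f\mapsto f_r$ is a polynomial in $\mathcal D$. Ideals of $\mathcal O$ are $\mathfrak m$-adically closed, so a $\mathcal D$-stable ideal contains all components of its elements.

The ideal $(y_j)$ is $\mathcal D$-stable, and $\mathcal Dy_j\equiv\kappa y_j$ modulo $\mathfrak m^2$. So the component $\xi=(y_j)_1$ equals $y_j$ times a unit with constant term one. Take $n-1$ linear forms spanning the other generalized eigenspaces in $\mathfrak m/\mathfrak m^2$, and let $\chi=(\chi_1,\dots,\chi_{n-1})$ be their components in $\mathcal O_0$. Then

$$\mathcal O=\mathbb C[[\xi,\chi]],\qquad\mathcal O_r=\xi^r\,\mathbb C[[\chi]].$$

Let $f=\sum_r\xi^rg_r(\chi)$ belong to $\mathfrak p$. Each $\xi^rg_r$ lies in $\mathfrak p\mathcal O$. Now $y_j$ is not a zero divisor on $\mathbb C[y]/\mathfrak p$, and $\mathcal O$ is flat over $\mathbb C[y]$ (Atiyah and Macdonald, 1969, Chapters 3 and 10). So $\xi$ is not a zero divisor on $\mathcal O/\mathfrak p\mathcal O$. It follows that $g_r\in\mathfrak p\mathcal O\subset\mathfrak m$, that is, $g_r(0)=0$ for all $r$. Thus $\mathfrak p$ vanishes on the formal curve $\chi=0$.

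Write this curve as $y(\xi)=\gamma^S+\sum_{r\ge1}v_r\xi^r$. Because $\mathcal D$ preserves each $\mathcal O_r$, it acts on the curve as $\kappa\xi\,d/d\xi$. Hence

$$\mathcal Jv_1=\kappa v_1,\qquad(v_1)_j=1,\qquad(r\kappa I-\mathcal J)v_r=\sum_{i=1}^{r-1}v_i\circ Av_{r-i}\quad(r\ge2).$$

The matrices $r\kappa I-\mathcal J$, $r\ge2$, have uniformly bounded inverses. By induction, the $v_r$ are real and supported on $S\cup\{j\}$. Comparison with the Catalan recursion gives $|v_r|\le C^r$, so the series converges near zero.

For small $\xi_0<0$, the curve $y(\xi_0e^{\kappa s})$, $s\le0$, is therefore a real solution of (6) in $\mathcal V$. It has $y_j<0$, $y_i>0$ for $i\in S$, and all other coordinates zero. Continue it forward in time. The signs are preserved, and since $W\ge0$,

$$\dot y_i\le y_i\Big(1-y_i+\varrho\max_{l\in S}y_l\Big)\quad(i\in S),\qquad\frac d{ds}|y_j|\ge|y_j|(1+|y_j|).$$

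So the coordinates in $S$ stay bounded while $|y_j|\to\infty$. Thus $y/y_j\to e_j$. As $\mathcal V$ is a closed cone, $e_j\in\mathcal V$.

*Step 3.* By Steps 1 and 2 and strong connectivity, $\mathcal V$ contains some $e_j$. Step 2 with $S=\{j\}$ shows that it contains $e_l$ for every follower $l$ of $j$. Iterating, it contains every unit vector. This is impossible, since $\mathfrak p$ contains a nonzero linear form. ∎

**Lemma 2.** For almost every $W\in\mathcal W$, the matrix $A$ is invertible, $\gamma$ has no zero entry, and no complex left eigenvector of $\Gamma A$ has a zero entry, where $\Gamma=\operatorname{diag}(\gamma)$.

*Proof.* The first two properties hold at $W=0$, and hence almost everywhere. Fix an account $q$. A left eigenvector with zero $q$-th entry exists exactly when

$$\det[e_q,\Gamma Ae_q,\dots,(\Gamma A)^{n-1}e_q]=0.$$

This determinant is a rational function on $\mathcal W$, so it suffices to find one $W$ with no such eigenvector.

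Label the accounts in order of decreasing distance from $q$, so that $q=n$ and every other account follows an account with a larger label. For small $\epsilon>0$ put

$$d_j=\epsilon^{n+1-j},\qquad\gamma_j=1+d_j,\qquad\beta_j=d_j\Big/\sum_iL_{ij}\gamma_i.$$

Then $\gamma$ is the score vector of $W=W^\beta$. The matrix $Q_{ji}=W_{ji}\gamma_i/d_j$ is stochastic. As $\epsilon\to0$, it tends to the irreducible stochastic matrix $Q^*_{ji}=L_{ij}/\sum_lL_{lj}$.

If $a^\top\Gamma A=\mu a^\top$, then the vector $h_j=a_j\gamma_jd_j$ satisfies

$$(h^\top Q)_i=(1+\tau_i)h_i,\qquad\tau_i=(1+\mu)/d_i.$$

Suppose there are solutions with $h_n=0$ and $\sum_i|h_i|=1$ along a sequence $\epsilon\to0$. Pass to a limit $h^*$, and let $l<n$ be the first index with $h_l^*\ne0$. Then $\tau_l$ is bounded, so $\tau_i=\epsilon^{i-l}\tau_l\to0$ for $i\in U=\{l+1,\dots,n\}$. In the limit, with $h_U^*$ a row vector,

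$$h^*_U=h^*_lQ^*_{lU}+h^*_UQ^*_{UU},\qquad\text{so}\qquad h_U^*=h_l^*\,Q^*_{lU}\sum_{r\ge0}(Q^*_{UU})^r.$$

There is a path from $l$ to $n$ through increasing labels, so $h_n^*\ne0$. This is a contradiction. ∎

### A.3 The information in one block

Fix $W$ with the properties in Lemmas 1 and 2, and any $b$. Start the chain at $x$. Put $m=\min_jx_j$ and $\pi_{\min}=\min_j\pi_j$. Let $T$ be the first $k$ with $\sum_j\log(X_j(k)/x_j)\ge2$, and define

$$G=\inf_{a_0\in\mathbb R,\ |a|=1}\ \sum_{k<T}\pi_{\min}(X(k))\,\big\{1\wedge(a_0+a\cdot\log X(k))^2\big\}.$$

**Lemma 3.** For each $\delta>0$ there are $c,C>0$ such that the following hold whenever $\min_jp_j(x)\ge\delta$ and $m\ge C$.

(i) $P(G\ge c)\ge1/2$.

(ii) If $p(x)$ is at distance at least $\delta$ from every interior rest point of (3), then $P(G\ge cm)\ge1-C/m$.

*Proof. Step 1: a change of clock.* Let $Y(s)$ be the continuous-time chain in which coordinate $j$ jumps at rate $Y_jp_j(Y)$. It does not explode, and its jump chain is $X$. Its $k$-th holding time is $E_k/\sum_jX_j(k)p_j(X(k))$, where the $E_k$ are independent standard exponentials, independent of $X$.

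Put $U=\log Y$ and $\sigma(u)=p(e^u)$. The first two derivatives of $\sigma$ are bounded. On any fixed time interval,

$$U(s)=\log x+\int_0^s\sigma(U(r))\,dr+\mathcal M(s)+O(1/m).$$

Here the $\mathcal M_j$ are orthogonal martingales with jumps at most $1/m$, and

$$\langle\mathcal M_j\rangle_s=\int_0^sY_jp_j(Y)\log^2(1+1/Y_j)\,dr\le s/m.$$

Let $\bar u$ solve $\dot{\bar u}=\sigma(\bar u)$ with $\bar u(0)=\log x$. Then $\bar p=\sigma(\bar u)$ solves (3). The inequalities of Doob and Gronwall give, for each fixed $s_0$,

$$E\sup_{s\le s_0}|U(s)-\bar u(s)|^2\le C/m.\tag{7}$$

Define

$$R=\inf_{a_0\in\mathbb R,\ |a|=1}\int_0^1(a_0+a\cdot U(s))^2ds.$$

Let $\hat G$ be defined like $G$, with the $k$-th term multiplied by $E_k$. Then $E[\hat G\mid X]\le G$. By the conditional Markov inequality, $P(G<y/2)\le2P(\hat G<y)$ for every $y>0$. The sum defining $\hat G$ is the integral, up to the $T$-th jump, of

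$$\min_j\{Y_jp_j(Y)\}\,(1\wedge f^2),\qquad f=a_0+a\cdot U.$$

By (7), outside an event of probability $C/m$ we have $\sup_{s\le1}\sum_j|U_j-\bar u_j|<1$. Since $\sum_j\bar u_j$ grows at unit speed, the $T$-th jump then comes after time one. Moreover, on $[0,1]$ we have $\min_jY_jp_j(Y)\ge cm$, and $f$ varies by less than 2. So either $|f|\ge1$ throughout or $|f|\le3$ throughout, and $R\le4$. Hence $\hat G\ge cmR$.

It therefore suffices to prove, for large $m$, that

- (i′) $P(mR\ge c)\ge4/5$;
- (ii′) $P(R\ge c)\ge1-C/m$ under the hypothesis of (ii).

*Step 2: away from equilibrium.* Define $\bar R$ like $R$, with $\bar u$ in place of $U$. It is a continuous function of $p(x)$. It vanishes only if $a\cdot\bar p\equiv0$ on $[0,1]$ for some $a\ne0$. By Lemma 1 and compactness, $\bar R\ge c$ under the hypothesis of (ii). Since $\sqrt R\ge\sqrt{\bar R}-\sup_{s\le1}|U-\bar u|$, claim (ii′) follows from (7).

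*Step 3: near equilibrium.* Suppose (i′) fails. Then there are starting states, indexed by $N$, with $m\to\infty$ and $P(mR\ge1/N)<4/5$. Along a subsequence, $p(x)\to p^*$ and $m/x_j\to c_j\in[0,1]$, with $c_q=1$ for some $q$. By Step 2, $p^*$ is an interior rest point. Thus $\bar p\to p^*$ uniformly on $[0,1]$, and the derivative of $\sigma$ at $\bar u(s)$ tends uniformly to

$$B=(\operatorname{diag}(p^*)-p^*p^{*\top})A.$$

Put $Z=\sqrt m(U-\bar u)$. By (7) and Taylor's formula,

$$Z(s)=\int_0^sBZ(r)\,dr+\sqrt m\,\mathcal M(s)+o_P(1)$$

uniformly on $[0,1]$. Also $m\langle\mathcal M_j\rangle_s\to\int_0^s\phi_j(r)^2dr$ in probability, where $\phi_j(r)^2=c_jp_j^*e^{-p_j^*r}$. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), $Z$ converges in law to

$$Z^*(s)=\sum_j\int_0^se^{B(s-r)}e_j\,\phi_j(r)\,d\mathsf w_j(r),$$

with independent Brownian motions $\mathsf w_j$. Note that $\phi_q>0$.

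We claim that the vectors $B^ie_q$, $i\ge0$, span $\mathbb R^n$. Otherwise $B$ has a complex left eigenvector $a$ with $a_q=0$. Since $Ap^*$ is a multiple of $\mathbf 1$, we have $Bp^*=0$. If the eigenvalue is nonzero, then $a^\top p^*=0$, so $a$ is a left eigenvector of $\operatorname{diag}(p^*)A$. This matrix is a nonzero multiple of $\Gamma A$, contradicting Lemma 2. If the eigenvalue is zero, invertibility of $A$ gives $a_j=a^\top p^*$ for all $j$, and so $a=0$. This proves the claim.

Split $[0,1]$ into $\nu=2n+1$ equal intervals. Let $\mathsf Z$ and $\mathsf Z^*$ be the $\nu\times n$ matrices of the averages of $Z$ and $Z^*$ over these intervals. The Gaussian matrix $\mathsf Z^*$ is nondegenerate. Indeed, suppose that $\int_0^1g(s)\cdot Z^*(s)\,ds$ has zero variance for a nonzero step function $g$. Its $\mathsf w_q$ part shows that

$$\int_r^1g(s)^\top e^{B(s-r)}e_q\,ds=0\quad\text{for all } r.$$

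Consider the last interval on which $g$ takes a nonzero value $g_0$. There we obtain $g_0^\top e^{Bs}e_q=0$ for small $s$, which contradicts the claim.

As $(a_0,a)$ varies, the interval averages of $a_0+a\cdot\bar u$ fill a nonrandom subspace of $\mathbb R^\nu$ of dimension at most $n+1$. Choose an $n\times\nu$ matrix $O_N$ with orthonormal rows that annihilates this subspace. Pass to a subsequence with $O_N\to O$. By Jensen's inequality,

$$mR\ \ge\ \nu^{-1}\min_{|a|=1}|O_N\mathsf Za|^2,$$

and the right side converges in law to $\nu^{-1}\min_{|a|=1}|O\mathsf Z^*a|^2$. The $n\times n$ matrix $O\mathsf Z^*$ has a density, so this limit is almost surely positive. Hence $P(mR\ge1/N)\to1$, a contradiction. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

Put $T_0=0$, and let $T_{r+1}$ be the first time at which $\sum_j\log X_j$ has grown by at least 2 since $T_r$. These are finite stopping times that do not depend on $\theta$. Within a block the sum grows by at most 3. Hence $\log T_r\asymp r$, and each $X_j$ and $p_j$ changes by at most a constant factor within a block. Let $G_r$ be the variable $G$ for the block starting at $T_r$.

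Suppose two probability vectors are related by $\pi_j'=\pi_je^{t_j}$. Since $|1-e^{t/2}|\ge\frac13(1\wedge|t|)$, for any $j$ and $l$ we have

$$\sum_i\Big(\sqrt{\pi_i}-\sqrt{\pi_i'}\Big)^2\ge\tfrac1{36}(\pi_j\wedge\pi_l)\{1\wedge(t_j-t_l)^2\}.\tag{8}$$

For the transition probabilities under $\theta$ and $\theta'$, we have $t_j-t_l=a_0+a\cdot\log x$, where $a$ is row $j$ minus row $l$ of $W'-W$. Choose $(j,l)$ to maximize $|W'_{jl}-W_{jl}|$. The diagonals vanish, so $|a|\ge|a_l|=\|W'-W\|$. Consequently, simultaneously for all $\theta'$,

$$H_{T_r}(\theta,\theta')\ge\tfrac1{36}\big(1\wedge\|W'-W\|^2\big)\sum_{i<r}G_i.\tag{9}$$

If $W'=W$ but $b'\ne b$, some $t_j-t_1$ is a nonzero constant, and (8) gives $H_{T_r}(\theta,\theta')\ge c\sum_{i<r}G_i$.

We now take $W$ as in Lemmas 1 and 2, and apply Theorem 1 to each ball of integer radius about the origin.

*Part (a).* On a weakly persistent conversation there is a rational $\delta>0$ such that $\min_jp_j(X(T_r))\ge\delta$ for infinitely many $r$. By (2), $\min_jX_j(T_r)\to\infty$ along these $r$. Lemma 3(i) and the conditional Borel–Cantelli lemma give $\sum_rG_r=\infty$. So $H_\infty(\theta,\theta')=\infty$ for every $\theta'\ne\theta$.

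Take a ball containing $\theta$ in its interior. By Theorem 1(a), $\tilde\theta_k\to\theta$. Eventually $\tilde\theta_k$ is interior, and by concavity it is then a global maximizer.

By (4), two global maximizers differ by an element of the linear space $\{\Delta:H_k(\theta,\theta+\Delta)=0\}$. These spaces decrease in $k$ and have trivial intersection, so they are eventually trivial. This gives uniqueness.

*Part (b).* Under persistence, Lemma 3(i) applies to all late blocks with a single $\delta$. The strong law for bounded martingale differences gives $\liminf_rr^{-1}\sum_{i<r}G_i>0$. For $T_r\le k<T_{r+1}$, Theorem 1(b) and (9) yield $\|\hat W_k-W\|^2=O(\log r/r)$. Finally, $r\asymp\log k$.

*Part (c).* By (2), $m_r:=\min_jX_j(T_r)\asymp T_r^\eta$, so $\sum_r1/m_r<\infty$. Lemma 3(ii) and the conditional Borel–Cantelli lemma give $G_r\ge cm_r$ for all large $r$. For $T_r\le k<T_{r+1}$ we have $m_{r-1}\asymp k^\eta$. Theorem 1(b) and (9) give the result.

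*Part (d).* Let $F_j$ be the event that $j$ acts finitely often. Consider a line $\theta_t=\theta_0+t(0,W^{e_j})$. Lowering $t$ can only lower the hazard of $j$, and it changes no other hazard. So for $t'<t$, the likelihood ratio of $\theta_{t'}$ to $\theta_t$ is eventually nondecreasing on $F_j$, and its limit is positive. Hence the restriction of $P_{\theta_t}$ to $F_j$ is absolutely continuous with respect to $P_{\theta_{t'}}$.

The events $F_j\cap\{\check\theta_k\to\theta_t\}$ are disjoint for distinct $t$. If such an event has positive $P_{\theta_t}$-probability and $t>-N$, it also has positive $P_{\theta_{-N}}$-probability. This can happen for only countably many $t$. Fubini's theorem and a union over $j$ finish the proof. ∎

*Proof of Proposition 1.* The blocks $W_{SS}$ form a space of the kind used in Section A.2, for the induced subnetwork. So Lemmas 1 and 2 hold for $W_{SS}$ for almost every $\theta$.

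Condition on a finite history ending at a state $x$. On the event that no outsider acts again, the law of the future is dominated by the law of the chain on $S$ with matrix $W_{SS}$ and intercepts $b_j+\sum_{i\notin S}W_{ji}\log x_i$. That chain has transition probabilities $\pi_j/\sum_{i\in S}\pi_i$. On the same event, $\sum_{i\in S}\pi_i(X(k))\to1$ by the conditional Borel–Cantelli lemma.

Lemma 3 holds for all intercepts. So the proof of part (a), with $j,l\in S$ in (8), shows that on the event of the proposition $H_\infty(\theta,\theta')=\infty$ whenever $W'_{SS}\ne W_{SS}$. There are countably many finite histories, and Theorem 1(a) completes the proof. ∎

### A.5 Proofs of Theorems 3 and 4

Take $\lambda_0=1$, and in this section index $X$ by real time unless stated otherwise. Represent the process, up to explosion, as

$$X_j(t)=x_j+\mathcal N_j(\Lambda_j(t)),\qquad\Lambda_j(t)=\int_0^t\lambda_j,$$

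with independent unit Poisson processes $\mathcal N_j$. Put $v_j=\log(x_j+\Lambda_j)$ and $\varepsilon=\log X-v$. By the strong law, $\varepsilon$ is almost surely bounded. Constants may now be random. We have exactly

$$\frac{dv_j}{dt}=\exp\{b_j+(Av)_j+(W\varepsilon)_j\}.\tag{10}$$

*Proof of Theorem 3.* Suppose $\rho(|W|)<\varrho<1$. Choose a positive vector $\omega$ with $|W|\omega\le\varrho\omega$, and put $|z|_\omega=\max_j|z_j|/\omega_j$. At an index $j$ attaining this maximum,

$$\operatorname{sign}(z_j)(Az)_j\le-(1-\varrho)\omega_j|z|_\omega.\tag{11}$$

The map $g\mapsto(\mathbf 1+Wg)_+$ is a contraction in this norm. Let $g$ be its fixed point, let $S$ be the support of $g$, and put $\kappa=\mathbf 1+Wg$. The set $S$ contains all accounts exactly when $\gamma$ is positive, and then $g=\gamma$.

For $j\notin S$ we have $\kappa_j=1+W_{jS}(I-W_{SS})^{-1}\mathbf 1\le0$. For each pair $(S,j)$, this expression is a rational function of $W$ that equals one at $W=0$. So outside a null set, $\kappa_j<0$ for all $j\notin S$.

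Put $s=\log t$ and $z=v-sg$. By (10),

$$\frac{dz_j}{ds}=\exp\{b_j+(\kappa_j-g_j)s+(Az)_j+(W\varepsilon)_j\}-g_j.$$

Let $\zeta=|z|_\omega$, which is locally Lipschitz in $s$. Suppose the maximum is attained at $j\in S$. Then $\kappa_j=g_j>0$, and (11) shows that $\dot\zeta\le0$ when $\zeta$ is large. Suppose instead that it is attained at $j\notin S$. Then $z_j=v_j\ge0$, and (11) gives $\dot\zeta\le Ce^{\kappa_js}$, which is integrable at $+\infty$.

Hence $\zeta$ stays bounded as $s$ increases. There is no explosion, and $\log X=sg+O(1)$. If $g=\gamma$, then $A\log X=-s\mathbf 1+O(1)$, which gives (a). Otherwise the counts outside $S$ are bounded, which gives (b).

For (c), let $\nu$ be a nonnegative left Perron vector of $W$ with entries summing to one. By (10) and Jensen's inequality,

$$\frac{d(\nu\cdot v)}{dt}\ge c\exp\{(\rho(W)-1)\,\nu\cdot v\}.$$

This forces explosion. ∎

*Proof of Theorem 4.* Choose $\varrho<1/2$ above. Let $u^*$ solve $b+Au^*=\log\gamma$, and redefine $z=v-s\gamma-u^*$ and $\zeta=|z|_\omega$. Then

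$$\frac{dz_j}{ds}=\gamma_j\big(e^{(Az+W\varepsilon)_j}-1\big).$$

We know that $\Lambda_j\asymp e^{\gamma_js}$. The law of the iterated logarithm therefore gives $|\varepsilon|=O(e^{-\gamma_qs/2}\sqrt{\log s})$. By (11), $\zeta\to0$. Fix $\mu$ with $\gamma_q/2<\mu<(1-\varrho)\gamma_q$. Expanding the exponential and using (11) again, we get $\dot\zeta\le-\mu\zeta+C|\varepsilon|$ for large $s$. Hence $\zeta=O(e^{-\gamma_qs/2}\sqrt{\log s})$.

Choose $a\ne0$, supported on the accounts followed by $q$, with $a\cdot\gamma=a\cdot u^*=0$. Let $\Delta=(0,e_qa^\top)$. Return to the event index $i$. Passing from $\theta$ to $\theta+h\Delta$ multiplies the hazard of $q$ by $e^{hf_i}$, where $f_i=a\cdot\log X(i)=a\cdot(z+\varepsilon)$. Almost surely,

$$f_i^2=O\big(\log\log i/X_q(i)\big),\qquad\pi_q(X(i))=O\big(X_q(i)/i\big).$$

When $|hf_i|\le1$, the $i$-th term of $\mathcal B_k$ in (4) is at most $C\pi_q(X(i))h^2f_i^2$. Thus, almost surely,

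$$\mathcal B_k(\theta,\theta+h_k\Delta)=O(h_k^2\log k\log\log k)\to0.$$

It remains to pass to total variation. Fix $k$ and $\delta>0$. Let $\mathcal L_i$ be the likelihood ratio of $\theta+h_k\Delta$ to $\theta$ after $i$ events, and let $\tau$ be the last $i\le k$ with $\mathcal B_i\le\delta$. Since $\mathcal B$ is predictable and nondecreasing, $\tau$ is a stopping time. The process $\sqrt{\mathcal L_i}\,e^{\mathcal B_i}$ is a mean-one martingale under $P_\theta$, so $E_\theta\sqrt{\mathcal L_\tau}\ge e^{-\delta}$.

The laws stopped at $\tau$ are therefore within $\sqrt{2\delta}$ in total variation. The laws up to time $k$ are within $\sqrt{2\delta}+P_\theta(\mathcal B_k>\delta)$. Let $k\to\infty$ and then $\delta\to0$. ∎

### A.6 Verification of the examples

*Example 1.* Hofbauer, Mallet-Paret and Smith (1991) proved that for $n\ge5$ the hypercycle equation

$$\dot p_j=p_j\Big(p_{j-1}-\sum_ip_ip_{i-1}\Big)$$

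has an orbitally asymptotically stable periodic orbit in the open simplex. So there are a compact neighbourhood $K$ of this orbit and a time $s_0$ such that the time-$s_0$ map sends $K$ into its interior. We may take the trajectories from $K$ to stay away from the boundary and from the interior rest point up to that time.

These properties survive small perturbations of the matrix. Suppose all weights are close to a large number $w$, relative to $w$. Then $A/w$ is such a perturbation, so the properties hold for (3) with time $s_0/w$. Moreover, $A$ is invertible and $\gamma$ is negative.

Start $Y$ at a state $x$ with $p(x)\in K$. By (7), outside an event of probability $C/m$, three things happen over the next $s_0/w$ units of time. The path $p(Y)$ stays uniformly away from the boundary and from the rest point. It ends in $K$. And $m$ is multiplied by at least a fixed factor greater than one. When the initial $m$ is large, the failure probabilities of successive periods sum to less than one.

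Suitable starting states are obtained by rounding $\exp(u-t\gamma)$, where $\sigma(u)$ is interior to $K$ and $t$ is large. Each is reached with positive probability. Explosion follows from Theorem 3(c).

*Example 2.* Put $\varsigma=a+a'$. Then $\rho(|W|)<1$, and

$$\gamma_1=\gamma_2=\frac{1+w}{1-w\varsigma}>\gamma_3=\frac{1+\varsigma}{1-w\varsigma}>0.$$

By Theorem 3(a) and (2), the conversation is persistent, $X_1(k)\asymp X_2(k)\asymp k$, and $\pi_3(X(k))=O(k^{\eta-1})$ with $\eta=\gamma_3/\gamma_1<1$. Accounts 1 and 2 have equal hazards, so $X_1-X_2$ is a martingale with bounded increments. Therefore $\log(X_1(k)/X_2(k))=O(\sqrt{\log k/k})$ almost surely.

Replacing $(a,a')$ by $(a+h,a'-h)$ multiplies the hazard of account 3 by $(X_1/X_2)^h$. The $k$-th term of $H_\infty$ is then $O(k^{\eta-2}\log k)$, so $H_\infty<\infty$ almost surely under both parameters. For laws that are equivalent on every finite horizon, this implies mutual absolute continuity, by the Kabanov–Liptser–Shiryaev theorem (Shiryaev, 1996, Section VII.6). ∎
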